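# Cramér-type moderate deviations for the Euler–Maruyama scheme with unknown drift: a lower bound for all normalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the stationary Euler–Maruyama scheme of a dissipative SDE with additive noise, with step size $\eta$ and $[\eta^{-2}]$ steps, Fan, Hu and Xu obtained a normal approximation for both tails of a self-normalized ergodic average in the range $x=o(\eta^{-1/4})$. Their normalizers involve the solution of Stein's equation, and hence the drift. We show that, for a normalizer which does not use the drift, the range cannot exceed $o(\eta^{-1/6})$ apart from exceptions of Hodges type. For each nonconstant test function in $C_b^2$, we partition the admissible drifts into analytic curves. Every measurable normalizer fails on every interval $[0,\varepsilon\eta^{-1/6}]$ at all but countably many drifts of each curve. The exponent $1/6$, the constant in the cubic error term and the countability are all sharp. Outside a set of Hausdorff dimension zero on each curve, we also determine which pairs of first Cramér coefficients can occur.

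*Keywords:* Euler–Maruyama scheme; Cramér-type moderate deviations; self-normalization; lower bounds; superefficiency

*MSC:* primary 60F10, 62M05; secondary 60H10, 62F12

## 1. Introduction

We work with the stochastic differential equation (SDE)
$$dX_\tau=g(X_\tau)\,d\tau+\sigma\,dB_\tau$$
on $\mathbf R^d$, driven by a standard Brownian motion. The invertible matrix $\sigma$ is fixed, and $a=\sigma\sigma^\top$. The drift belongs to the class $\mathcal G$ of $C^2$ maps with bounded second derivatives which satisfy, for some $L,K_1>0$ and $K_2\ge0$,
$$|g(z)-g(z')|\le L|z-z'|,\qquad \langle g(z)-g(z'),z-z'\rangle\le-K_1|z-z'|^2+K_2 .$$
(The square is missing in the arXiv text of [11]. We use the usual condition, as in [3, 7].) The Euler–Maruyama scheme with step size $\eta$ is
$$\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1},$$
with independent standard normal vectors $\xi_k$. The SDE and, for small $\eta$, the scheme have unique invariant laws $\pi_g$ and $\pi_{\eta,g}$. We write $\mathbf P_g$ for the law of the scheme started from $\pi_{\eta,g}$.

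Let $C_b^2$ be the space of functions with bounded continuous derivatives of orders $0,1,2$. **Throughout, $h\in C_b^2$ is fixed and nonconstant.** Let $\varphi$ solve Stein's equation
$$\mathcal A_g\varphi=h-\pi_g(h),\qquad \mathcal A_gu=\langle g,\nabla u\rangle+\tfrac12\langle a,\nabla^2u\rangle_{\rm HS}.$$
Put $m=[\eta^{-2}]$ and $\Pi_\eta=m^{-1}\sum_{k<m}\delta_{\theta_k}$. For a normalizer $\mathcal U_\eta$ with values in $[0,\infty)$, define
$$U_\eta=\frac{\eta^{-1/2}(\Pi_\eta(h)-\pi_g(h))}{\sqrt{\mathcal U_\eta}},\qquad 
\mathcal E^\pm_\eta(x;g)=\ln\frac{\mathbf P_g(\pm U_\eta>x)}{1-\Phi(x)} .$$
Here $0/0=0$, and $y/0=\pm\infty$ according to the sign of $y\neq0$. Two normalizers have been studied:
$$\mathcal Y_\eta=\Pi_\eta(|\sigma^\top\nabla\varphi|^2),\qquad 
\mathcal V_\eta=\frac1{\eta m}\sum_{k<m}\langle\theta_{k+1}-\theta_k-\eta g(\theta_k),\nabla\varphi(\theta_k)\rangle^2 .$$
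For $\mathcal Y_\eta$, Lu, Tan and Xu [17] obtained the normal tail approximation up to $x=o(\eta^{-1/6})$. Fan, Hu and Xu [11] enlarged the range to $o(\eta^{-1/4})$, for both signs and both normalizers, and proposed $\mathcal V_\eta$ for inference on $\pi_g(h)$. Normalizers of the same kind have since been used for stochastic gradient Langevin dynamics [7], the Milstein scheme [3] and stochastic gradient descent [2].

The scheme covers a time span $T=m\eta\sim\eta^{-1}$, so the range in [11] exceeds the classical Cramér range $o(T^{1/6})$. However, $\varphi$ depends on $g$, and anyone who knows $\mathcal A_g$ and $\varphi$ already knows $\pi_g(h)=h-\mathcal A_g\varphi$. We ask how much of the gain survives when the normalizer must be computed from the trajectory.

Call $\mathcal U_\eta$ **observable** if it is a measurable function of $(\theta_0,\dots,\theta_m)$ and of an independent auxiliary random variable, where the function and the auxiliary law are the same for every drift. Both may depend on $\eta$, $\sigma$ and $h$. No consistency or regularity is assumed. Batch means, spectral estimators and versions of $\mathcal Y_\eta$ or $\mathcal V_\eta$ with an estimated drift are all included.

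We prove that essentially none of the gain survives. For every observable normalizer, a bound
$$|\mathcal E^\pm_\eta(x;g)|\le c\,x^3\eta^{1/2}+o(1)\quad\text{for both signs, uniformly for }0\le x\le\varepsilon\eta^{-1/6}, \tag{1.1}$$
forces $c\ge|\gamma(g)|/3>0$, where $\gamma(g)$ is the long-run skewness of $h$. The exceptional drifts meet each curve of a partition of $\mathcal G$ in a countable set. A lag-window estimator attains $|\gamma(g)|/3$ at every drift.

For independent observations, the range $o(n^{1/6})$ for Student's statistic is classical; see Jing, Shao and Wang [14]. Wang [20] identified its cubic term, whose coefficient is minus one third of the skewness. Dependent observations were treated in [4, 12], and Jirak [15] recently constructed a studentization with the range $o(n^{1/6})$ under geometrically decaying dependence. These results concern particular denominators. The closest result we know for arbitrary denominators is [21, Proposition 9.1], a minimax lower bound for the Berry–Esseen error under weak dependence, proved by comparing two Gaussian moving averages. Our bound concerns relative tail errors at fixed, geometrically ergodic models, and it is caused by skewness. Its form recalls Le Cam's theorem [16] that superefficiency is confined to a null set.

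The letters $c,C$ in the proofs denote positive constants that can change between occurrences. We write $\bar\Phi=1-\Phi$, and limits are taken as the real parameter $\eta$ tends to $0$.

## 2. Main results

For $g\in\mathcal G$ put $v=|\sigma^\top\nabla\varphi|^2$, let $\chi$ solve $\mathcal A_g\chi=v-\pi_g(v)$, and define
$$V(g)=\pi_g(v),\qquad \kappa(g)=3\pi_g(\langle a\nabla\varphi,\nabla\chi\rangle),\qquad \gamma(g)=\kappa(g)V(g)^{-3/2}.$$
These are the long-run variance, third cumulant and skewness of $h$. By Lemma 3.2 below, for every $t\in\mathbf R$ there is a solution $(\psi_t,\Lambda(t))$ of
$$\mathcal A_g\psi_t+\tfrac12|\sigma^\top\nabla\psi_t|^2+th=\Lambda(t), \tag{2.1}$$
and the drifts
$$g_t=g+a\nabla\psi_t,\qquad t\in\mathbf R,$$
form an analytic curve through $g_0=g$. These curves partition $\mathcal G$. The construction is the generalized Doob transform of large deviation theory; see [5].

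Our first theorem says that no observable normalizer can change the asymmetry between the two tails.

**Theorem 2.1.** *Let $\mathcal U_\eta$ be observable and $g\in\mathcal G$. For all $t$ outside a countable set, the following holds. If there are $\varepsilon>0$ and compact intervals $I^+,I^-$ such that, for both signs,*
$$\sup_{0\le x\le\varepsilon\eta^{-1/6}}\operatorname{dist}\big(\mathcal E^\pm_\eta(x;g_t),\ x^3\eta^{1/2}I^\pm\big)\to0, \tag{2.2}$$
*then $\frac23\gamma(g_t)\in I^--I^+:=\{c^--c^+:c^\pm\in I^\pm\}$.*

The normalizer may be designed for the given curve. The theorem therefore applies even when the drift is known up to one real parameter. The zeros of $t\mapsto\gamma(g_t)$ are isolated by Lemma 3.2, so the choice $I^\pm=[-c,c]$ gives the announced bound.

**Corollary 2.1.** *Let $\mathcal U_\eta$ be observable and $g\in\mathcal G$. For all $t$ outside a countable set, (1.1) can hold at $g_t$ for some $\varepsilon>0$ only if $c\ge|\gamma(g_t)|/3>0$. In particular, for these $t$ and every $\varepsilon>0$,*
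$$\limsup_{\eta\to0}\ \max_\pm\ \sup_{0\le x\le\varepsilon\eta^{-1/6}}\bigg|\frac{\mathbf P_{g_t}(\pm U_\eta>x)}{1-\Phi(x)}-1\bigg|>0 .$$

There is also a constraint on each tail separately.

**Theorem 2.2.** *Let $\mathcal U_\eta$ be observable and $g\in\mathcal G$. For all $t$ outside a set of Hausdorff dimension zero, the following holds for each choice of sign. If*
$$\mathcal E_\eta^\pm(x;g_t)=c^\pm x^3\eta^{1/2}+o(1)\quad\text{uniformly for }0\le x\le\varepsilon\eta^{-1/6} \tag{2.3}$$
*for some $\varepsilon>0$, then $c^\pm\ge\mp\gamma(g_t)/3$.*

Thus, off the exceptional sets, if (2.3) holds for both signs then
$$(c^+,c^-)=\Big(\lambda-\frac{\gamma(g_t)}3,\ \lambda+\frac{\gamma(g_t)}3\Big)\quad\text{for some }\lambda\ge0 .$$
One of the tails then exceeds the normal tail by a factor of at least $\exp\{|\gamma(g_t)|x^3\eta^{1/2}/3+o(1)\}$.

To show that these constraints are attained, let $n_\eta=[\eta^{-1}\ln^2\eta]$ and
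$$\widehat V_\eta=\bigg(\frac\eta m\sum_{0\le j,k<m,\ |j-k|\le n_\eta}(h(\theta_j)-\Pi_\eta(h))(h(\theta_k)-\Pi_\eta(h))\bigg)^{+}.$$

**Theorem 2.3.**

*(i) For $\mathcal U_\eta=\widehat V_\eta$ and every $g\in\mathcal G$, uniformly for $0\le x\le\eta^{-1/5}$,*
$$\mathcal E^\pm_\eta(x;g)=\mp\tfrac13\gamma(g)\,x^3\eta^{1/2}+o(1).$$

*(ii) For every $\lambda>0$ there is an observable normalizer such that, for all $g\in\mathcal G$ and $M>0$, uniformly for $0\le x\le M\eta^{-1/6}$,*
$$\mathcal E^\pm_\eta(x;g)=\big(\lambda\mp\tfrac13\gamma(g)\big)x^3\eta^{1/2}+o(1).$$

*(iii) For every $g\in\mathcal G$ and every countable $N\subset\mathbf R$, there is an observable normalizer such that, for each $t\in N$, $\mathcal E^\pm_\eta(x;g_t)\to0$ uniformly for $0\le x\le\eta^{-1/5}$.*

**Remark 2.1.** The proof explains why $\mathcal Y_\eta$ and $\mathcal V_\eta$ escape the lower bound. On a tail event the chain behaves as if its drift were $g_t$. The estimator $\widehat V_\eta$ then follows $V(g_t)\approx V+\kappa t$. The normalizers of [11] keep $\varphi$ fixed at the true drift and follow $V+\kappa t/3$. By Lemma 6.1, $\kappa/3$ is exactly the slope at which the cubic term vanishes.

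**Remark 2.2.** The lower bounds concern statistics of the form $U_\eta$ with unknown drift. They do not cover the case where $g$ is known and only $\sigma$ is unknown. Nor do they cover statistics that are nonlinear in the hypothesized value of $\pi_g(h)$, such as the transformations of Hall [13].

## 3. Preliminary lemmas

The aim of this section is Lemma 3.6, which shows that the laws $\mathbf P_{g_t}$ locally behave as an exponential family in $\Pi_\eta(h)$. We need estimates that are uniform in the drift, and we prove them without using those of [11, 17].

Let $\mathcal X$ be the Banach space of $u\in C^3(\mathbf R^d)$ with $u(0)=0$ and
$$\|u\|_{\mathcal X}=\sum_{k=1}^3\|\nabla^ku\|_\infty+[\nabla^3u]_{1/2}<\infty,$$
where $[\cdot]_{1/2}$ is the Hölder seminorm of order $1/2$. All solutions of Stein's equation are taken in $\mathcal X$. By Itô's formula, $\pi_g(\mathcal A_gu)=0$ for $u\in\mathcal X$.

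**Lemma 3.1.** *For $g\in\mathcal G$ and $f\in C_b^2$, the equation $\mathcal A_gu=f-\pi_g(f)$ has a unique solution $u=G_gf$ in $\mathcal X$. Moreover $\|G_gf\|_{\mathcal X}\le C\|f\|_{C^2}$, where $C$ depends only on $\sigma,L,K_1,K_2$ and $\|\nabla^2g\|_\infty$.*

*Proof.* We use reflection coupling, as in [9, 19]. Choose $\lambda_0>0$ with $a\ge\lambda_0I$, and represent the noise as $\sqrt{\lambda_0}B+(a-\lambda_0I)^{1/2}\tilde B$. For a bounded Lipschitz vector field $b$, let $X,X'$ start from $z,z'$ with drifts $g(X)+b(X)$ and $g(X')+b(X)$. They share $\tilde B$, while $B$ is reflected in the hyperplane orthogonal to $X-X'$ until they meet. Afterwards they coincide.

The field $b$ cancels from the difference. Before the meeting time, $r=|X-X'|$ has diffusion coefficient $2\sqrt{\lambda_0}$ and drift at most $k(r)=\min(Lr,K_2/r-K_1r)$. Define
$$F(0)=0,\qquad F'(r)=\frac1{2\lambda_0}\int_r^\infty y\exp\Big\{\frac1{2\lambda_0}\int_r^yk\Big\}dy .$$
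Then $2\lambda_0F''+kF'=-r$. Since $F'$ is positive, continuous and tends to $1/K_1$, we have $c\le F'\le C$. Itô's formula gives
$$\mathbf E|X_\tau-X'_\tau|\le Ce^{-c\tau}|z-z'|, \tag{3.1}$$
with constants independent of $b$.

Take $b=0$ and let $P_\tau$ be the semigroup of the SDE. By (3.1), $u=-\int_0^\infty(P_\tau f-\pi_g(f))d\tau$ is a Lipschitz solution with $\|\nabla u\|_\infty\le C\|\nabla f\|_\infty$, and two Lipschitz solutions differ by a constant. Local elliptic regularity gives $u\in W^{4,p}_{\rm loc}$ for every finite $p$.

The Bismut–Elworthy–Li formulas [10] give $\|\nabla^kP_\tau w\|_\infty\le C(\tau\wedge1)^{-k/2}\|w\|_\infty$ for $k=1,2$. Hence $[\nabla P_\tau w]_{1/2}\le C(\tau\wedge1)^{-3/4}\|w\|_\infty$. If $w\in\bigcap_pW^{2,p}_{\rm loc}$ and both $w$ and $\mathcal A_gw$ are bounded, the Itô–Krylov formula gives $w=\int_0^\infty e^{-q\tau}P_\tau(qw-\mathcal A_gw)d\tau$. Therefore, for $q\ge1$,
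$$\|\nabla w\|_\infty\le Cq^{-1/2}\big(q\|w\|_\infty+\|\mathcal A_gw\|_\infty\big),\qquad [\nabla w]_{1/2}\le C\big(\|w\|_\infty+\|\mathcal A_gw\|_\infty\big). \tag{3.2}$$
It remains to apply (3.2) first to $\partial_iu$ and then to $\partial_{ij}u$, using
$$\mathcal A_g\partial_iu=\partial_if-\langle\partial_ig,\nabla u\rangle,$$
$$\mathcal A_g\partial_{ij}u=\partial_{ij}f-\langle\partial_{ij}g,\nabla u\rangle-\langle\partial_ig,\nabla\partial_ju\rangle-\langle\partial_jg,\nabla\partial_iu\rangle.\qquad\square$$

**Lemma 3.2.** *For $g\in\mathcal G$ and $t\in\mathbf R$, equation (2.1) has a unique solution in $\mathcal X\times\mathbf R$, and it is real analytic in $t$. We have $g_t\in\mathcal G$, $(g_t)_{t'}=g_{t+t'}$, $\partial_t\psi_t=-G_{g_t}h$ and*
$$\Lambda'(t)=\pi_{g_t}(h),\qquad \Lambda''(t)=V(g_t)>0,\qquad \Lambda'''(t)=\kappa(g_t). \tag{3.3}$$
*The zeros of $t\mapsto\gamma(g_t)$ are isolated.*

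*Proof.* The class $\mathcal G$ is stable under addition of vector fields with components in $C_b^2$. Equation (2.1) is equivalent to $\psi=-G_g(\frac12|\sigma^\top\nabla\psi|^2+th)$. The right side is a polynomial map of $(\psi,t)$. The contraction principle gives an analytic solution on an interval around $0$ whose length depends only on $\|G_g\|$, $\sigma$ and $h$.

At $t=0$, (2.1) says that $\mathcal A_{g+a\nabla\psi/2}\psi$ is constant. Hence $\psi=0$ and $\Lambda=0$, by Lemma 3.1. Suppose now that $(\psi,\Lambda)$ solves (2.1) at $t$. Then $(\psi+\tilde\psi,\Lambda+\tilde\Lambda)$ solves it at $t+t'$ if and only if $(\tilde\psi,\tilde\Lambda)$ solves the equation for the drift $g+a\nabla\psi$ at $t'$. This gives uniqueness, local continuation and the group property.

For global existence it suffices to bound $\nabla^k\psi_t$, $k\le3$, on bounded sets of $t$, since $\|G_{g_t}\|$ is then bounded as well. Following the idea of [6], use the coupling above with $b=a\nabla\psi_t$. By (2.1), the drift of $\psi_t(X)-\psi_t(X')$ equals
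$$-t(h(X)-h(X'))+\tfrac12|\sigma^\top(\nabla\psi_t(X)-\nabla\psi_t(X'))|^2 .$$
Drop the square, integrate in time and use (3.1). This yields $\|\nabla\psi_t\|_\infty\le C|t|$. Differentiating (2.1) gives $\|\mathcal A_g\partial_i\psi_t\|_\infty\le C(1+\|\nabla^2\psi_t\|_\infty)$ for bounded $t$, so (3.2) with large $q$ bounds $\nabla^2\psi_t$. A second differentiation bounds $\nabla^3\psi_t$ in the same way.

With dots denoting derivatives in $t$, (2.1) implies
$$\mathcal A_{g_t}\dot\psi+h=\Lambda',\qquad \mathcal A_{g_t}\ddot\psi+|\sigma^\top\nabla\dot\psi|^2=\Lambda'',\qquad \mathcal A_{g_t}\dddot\psi+3\langle a\nabla\dot\psi,\nabla\ddot\psi\rangle=\Lambda'''.$$
Integrating against $\pi_{g_t}$ identifies $-\dot\psi$ and $-\ddot\psi$ with the functions $\varphi$ and $\chi$ of $g_t$, and proves (3.3). The variance is positive because $h$ is nonconstant and $\pi_{g_t}$ has full support. Finally, $\Lambda'$ is bounded and strictly increasing on $\mathbf R$, so the analytic function $\Lambda'''$ is not identically zero. $\square$

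Since $\pi_{g_t}(\mathcal A_{g_t}G_gf)=0$, we also have
$$\pi_{g_t}(f)-\pi_g(f)=-\pi_{g_t}(\langle a\nabla\psi_t,\nabla G_gf\rangle)=O(|t|\,\|f\|_{C^2}),\qquad |t|\le1. \tag{3.4}$$

From now on $\eta$ is small, all drifts lie in a fixed compact arc of one curve, and all constants and $o(1)$ terms are uniform over this arc. The symbols $\psi_t,\Lambda,g_t$ refer to the current base drift $g$, and $\nu=\pi_{\eta,g}$.

**Lemma 3.3.** *There are $c_0,\tau_0>0$ such that the following hold, where $Q_g$ is the transition kernel for $\lceil\tau_0/\eta\rceil$ steps.*

*(i) $\nu(e^{c_0|\cdot|^2})\le C$ and $\mathbf P_g(\sum_{k<m}|\theta_k|^2>Cm)\le Ce^{-1/\eta}$.*

*(ii) If $\delta=\|g'-g\|_\infty\le1$, $f\ge0$ and $0<r<1$, then*
$$Q_{g'}f\le e^{C\delta^2/r}\big(Q_gf^{1/(1-r)}\big)^{1-r},\qquad Q_{g'}f(z)\le Ce^{c_0|z|^2/4}\|f\|_{L^2(\nu)},$$
$$\|Q_{g'}(z,\cdot)-Q_g(z',\cdot)\|_{\rm TV}\le C(|z-z'|+\delta).$$

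*(iii) Under $\mathbf P_g$, the strong mixing coefficients satisfy $\alpha(k)\le Ce^{-c\eta k}$.*

*Proof.* We have $|z+\eta g(z)|^2\le(1-K_1\eta/2)|z|^2+C\eta$. For $\mathcal W=e^{c_0|\cdot|^2}$ with small $c_0$, Gaussian integration gives
$$\mathbf E(\mathcal W(\theta_{k+1})\mid\theta_k)\le\mathcal W(\theta_k)e^{-c\eta|\theta_k|^2+C\eta}\le e^{-\eta}\mathcal W(\theta_k)+C\eta. \tag{3.5}$$
Thus $\nu(\mathcal W)\le C$ and, by iteration, $\mathbf E_g\exp\{c\eta\sum_{k<m}|\theta_k|^2\}\le Ce^{CT}$. This proves (i).

For (ii) we use coupling by change of measure [1]. Let $n=\lceil\tau_0/\eta\rceil$, and let $\theta'$ be the chain with drift $g'$ started from $z$. The sequence $\theta'_k+(1-k/n)(z'-z)$ starts from $z'$ and ends at $\theta'_n$. It satisfies the recursion for $g$ with noise $\xi_{k+1}+w_k$, where $w_k$ depends only on the past and
$$\tfrac12\sum_{k<n}|w_k|^2\le D:=C(|z-z'|^2+\delta^2).$$
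Relative to the Gaussian law, the shifted noise has entropy at most $D$ and a density with $L^{1/r}$ norm at most $e^{D/r}$. Pinsker's inequality gives the total variation bound. Hölder's inequality gives
$$Q_{g'}f(z)\le e^{D/r}\big(Q_gf^{1/(1-r)}(z')\big)^{1-r}, \tag{3.6}$$
which for $z=z'$ is the first assertion of (ii).

Alternatively, drive both chains by the same noise except during the last $\lceil1/\eta\rceil$ steps, and close the gap as above during these steps. With common noise the difference $d_k$ satisfies $|d_{k+1}|^2\le(1-K_1\eta/2)|d_k|^2+C\eta$. Hence, for large $\tau_0$, (3.6) also holds with $D=c_0|z-z'|^2/16+C$. Take $r=1/2$. A fixed ball of $\nu$-measure at least $1/2$ contains a point $z'$ with $Q_gf^2(z')\le2\nu(f^2)$. This proves the second assertion.

For $z,z'$ in a fixed ball, (3.6) gives $Q_g(z,A)^2\le CQ_g(z',A)$. Thus $\sup_A|Q_g(z,A)-Q_g(z',A)|\le1-c$ there. By Harris' theorem [8, Theorem 19.4.1], such an overlap on the level sets of $\mathcal W$ and the drift condition (3.5) imply $\|Q_g^j(z,\cdot)-\nu\|_{\rm TV}\le C\mathcal W(z)e^{-cj}$, with constants depending only on those in the two hypotheses. This proves (iii). $\square$

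For $u\in\mathcal X$ define
$$R(u)=\sum_{k<m}\Big(\langle\nabla u(\theta_k),\theta_{k+1}-\theta_k\rangle+\frac\eta2\langle a,\nabla^2u(\theta_k)\rangle_{\rm HS}\Big).$$

**Lemma 3.4.** *If $\|u\|_{\mathcal X}\le1$, then*
$$\mathbf P_g(|R(u)|>C\eta^{-1/4})\le Ce^{-\eta^{-1/2}},\qquad|\mathbf E_gR(u)|\le C\eta^{-1/4},\qquad\operatorname{Var}_gR(u)\le C .$$

*Proof.* Write $R(u)=u(\theta_m)-u(\theta_0)-\sum_{k<m}D_k$, where $D_k$ is $u(\theta_{k+1})-u(\theta_k)$ minus the $k$th summand of $R(u)$. The boundary term satisfies all three bounds by Lemma 3.3(i).

Let $e(z)=\mathbf E(D_k\mid\theta_k=z)$ and $\zeta=\sqrt\eta\sigma\xi_1$. Taylor's formula and the vanishing of odd Gaussian moments give
$$\Big|\mathbf Eu(z+\zeta)-u(z)-\frac\eta2\langle a,\nabla^2u(z)\rangle_{\rm HS}\Big|\le C\eta^{7/4},$$
$$|\mathbf E\nabla u(z+\zeta+r\eta g(z))-\nabla u(z)|\le C\eta(1+|z|),\qquad0\le r\le1.$$
Hence $|e(z)|\le C\eta^{7/4}+C\eta^2|z|^2$. By Lemma 3.3(i), $\sum e(\theta_k)$ satisfies the first two bounds. By Lemma 3.3(iii) and Davydov's covariance inequality, its variance is at most $Cm\eta^{-1}\|e\|_{L^4(\nu)}^2\le C\eta^{1/2}$.

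Finally, $|D_k|\le C\eta(1+|\xi_{k+1}|^2+\eta|\theta_k|^2)$, so the martingale $\sum(D_k-e(\theta_k))$ has bounded variance. Multiply its increments by $\mathbf 1\{|\theta_k|\le\eta^{-1/2}\}$. This changes it with probability at most $Cme^{-c_0/\eta}$. The new increments have conditional moment generating functions at most $e^{Cq^2\eta^2}$ for $|q|\le c/\eta$. Chernoff's bound with $q=\pm\eta^{-1/4}$ completes the proof. $\square$

For $f\in C_b^2$, the martingale decomposition of [17] reads
$$T(\Pi_\eta(f)-\pi_g(f))=R(G_gf)-\sqrt\eta\sum_{k<m}\langle\nabla G_gf(\theta_k),\sigma\xi_{k+1}\rangle. \tag{3.7}$$
The last sum has conditionally Gaussian increments. Thus, for $\|f\|_{C^2}\le1$ and $y>0$,
$$\mathbf P_g(|\Pi_\eta(f)-\pi_g(f)|>y)\le Ce^{-cy^2/\eta}+Ce^{-\eta^{-1/2}},\qquad|\nu(f)-\pi_g(f)|\le C\eta^{3/4}. \tag{3.8}$$

The initial law also depends on the drift. The next lemma controls its contribution to the likelihood, including on rare events.

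**Lemma 3.5.** *Let $\nu'=\pi_{\eta,g_t}$, $\rho=d\nu'/d\nu$ and $\mathcal N(r)=\|\rho\|_{L^{1/r}(\nu)}$. Then $\mathcal N(\eta^{1/2})\to1$ uniformly for $|t|\le C\eta^{3/10}$.*

*Proof.* Both laws have positive Lebesgue densities, so $\rho$ is defined. All $L^p$ norms below refer to $\nu$. Lemma 3.3 gives $\|Q_g\|_{2\to4}\le C$ and $\nu'(f)=\nu'(Q_{g_t}f)\le C\|f\|_2$. Hence $\mathcal N(1/2)\le C$.

Since $\|Q_g\|_{1\to1}=1$, the Riesz–Thorin theorem gives $\|Q_g\|_{1/(1-2r)\to1/(1-3r)}\le e^{Cr}$ for $0<r\le1/6$. For bounded $f\ge0$ put $F=f^{1/(1-r/2)}$. By Lemma 3.3(ii) and the inequalities of Jensen and Hölder,
$$\nu'(f)\le e^{Ct^2/r}\big(\nu'(Q_gF)\big)^{1-r/2}\le e^{Ct^2/r+Cr}\mathcal N(3r)\|F\|_{1/(1-2r)}^{1-r/2}.$$
The last factor is at most $\|f\|_{1/(1-5r/2)}$. By duality, $\mathcal N(5r/2)\le e^{C(r+t^2/r)}\mathcal N(3r)$. Iterating along a geometric sequence of ratio $5/6$, we get
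$$\ln\mathcal N(r)\le\ln\mathcal N(r_0)+C(r_0+t^2/r),\qquad0<r\le r_0\le1/2. \tag{3.9}$$

If $|f|\le1$, Lemma 3.3(ii) shows that $Q_gf$ is $C$-Lipschitz and that
$$|\nu'(f)-\nu(f)|\le C|t|+|\nu'(Q_gf)-\nu(Q_gf)|.$$
Mollify $Q_gf$ at scale $\epsilon$ and use (3.4) and (3.8). The last term is at most $C\epsilon+C(|t|+\eta^{3/4})/\epsilon$. Hence $\|\rho-1\|_1\to0$.

For fixed $r_0$, (3.9) bounds $\mathcal N(r_0/2)$, so interpolation gives $\mathcal N(r_0)\to1$. Since $t^2\eta^{-1/2}\to0$, (3.9) now gives $\limsup\ln\mathcal N(\eta^{1/2})\le Cr_0$. Let $r_0\to0$. $\square$

We pass to local coordinates around $g$. Write $V=V(g)$ and $\beta=\gamma(g)/\sqrt T$. For $|\vartheta|\le\eta^{-1/5}$ put
$$t=\frac\vartheta{\sqrt{TV}},\quad\mathbf P^\vartheta=\mathbf P_{g_t},\quad Y=\sqrt{T/V}\,(\Pi_\eta(h)-\pi_g(h)),\quad\Psi(\vartheta)=T(\Lambda(t)-t\Lambda'(0)).$$
Here $\mathbf P^\vartheta$ is the law of $(\theta_0,\dots,\theta_m)$ and the auxiliary variable. By (3.3),
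$$\Psi(\vartheta)=\frac{\vartheta^2}2+\frac{\beta\vartheta^3}6+O(\eta\vartheta^4),\qquad\Psi'(\vartheta)=\vartheta+\frac{\beta\vartheta^2}2+O(\eta|\vartheta|^3). \tag{3.10}$$
When the true drift is $g_t$,
$$U_\eta=\frac{Y-\Psi'(\vartheta)}s,\qquad s=\sqrt{\eta T\,\mathcal U_\eta/V}. \tag{3.11}$$
For an observable normalizer, $s$ is the same random variable for all $\vartheta$. This is the only property of $s$ used in the lower bounds.

Call an event *negligible* if its probability is at most $C\exp\{-c\eta^{-9/20}\}$ under every $\mathbf P^\vartheta$ with $|\vartheta|\le\eta^{-1/5}$.

**Lemma 3.6.** *Uniformly for $|\vartheta|\le\eta^{-1/5}$, outside a negligible event depending on $\vartheta$,*
$$\ln\frac{d\mathbf P^\vartheta}{d\mathbf P^0}=\vartheta Y-\Psi(\vartheta)+o(1). \tag{3.12}$$

*Proof.* The Gaussian transition densities and (2.1) show that the left side equals
$$\ln\rho(\theta_0)+\sum_{k<m}\Big(\langle\nabla\psi_t(\theta_k),\theta_{k+1}-\theta_k-\eta g(\theta_k)\rangle-\frac\eta2|\sigma^\top\nabla\psi_t(\theta_k)|^2\Big)$$
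$$=\ln\rho(\theta_0)+\vartheta Y-\Psi(\vartheta)+R(\psi_t).$$
The first expression gives $\mathbf E^0(d\mathbf P^\vartheta/d\mathbf P^0)^2\le Ce^{Ct^2T}\le Ce^{C\eta^{-2/5}}$. By the Cauchy–Schwarz inequality, it is therefore enough to check negligibility under $\mathbf P^0$.

By Lemma 3.4, $|R(\psi_t)|\le C|t|\eta^{-1/4}\le C\eta^{1/20}$ outside a negligible event. Put $p=\eta^{-1/2}$. Lemma 3.5, applied in both directions, gives $\nu(\rho^p)\le e^{p\epsilon}$ and $\nu(\rho^{1-p})=\nu'(\rho^{-p})\le e^{p\epsilon}$ for some $\epsilon=\epsilon(\eta)\to0$. By Markov's inequality, $\{|\ln\rho(\theta_0)|>2\epsilon+\eta^{1/20}\}$ is negligible. $\square$

## 4. Proof of Theorem 2.1

We compare the upper tail at one drift with the lower tail at a nearby drift. The difficulty is that $s$ is arbitrary: either tail might be produced by rare events on which $s$ is atypical. We use a test function for which the dependence on $s$ cancels.

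Consider a sequence $\eta\to0$ and base drifts $g$ in a fixed arc, with $\gamma(g)\to\gamma_*$. Let $\vartheta\eta^{1/6}\to2z>0$, and put
$$\mu=\Psi'(\vartheta),\qquad x=\tfrac12\sqrt{\vartheta\mu}\sim z\eta^{-1/6},\qquad\ell=x^{1/4}.$$
Let $\mathbf P_1=\mathbf P^0$, $\mathbf P_2=\mathbf P^\vartheta$ and
$$U_1=\frac Ys,\qquad U_2=\frac{\mu-Y}s,\qquad r_i(w)=\frac{\mathbf P_i(U_i>w)}{\bar\Phi(w)},\qquad J_i=\int_{-\ell}^\ell e^{-u^2}r_i(x+u)\,du .$$

**Lemma 4.1.** *If $r_1$ and $r_2$ are uniformly bounded on $[0,3x]$, then $J_2=e^{2\gamma_*z^3/3}J_1+o(1)$.*

*Proof.* Put $u_i=U_i-x$ and $\tilde Y=2x(Y-\mu/2)/\mu$. If $|u_i|\le\ell$ for some $i$, then $s>0$, and
$$2x+u_1+u_2>0,\qquad\tilde Y=\frac{x(u_1-u_2)}{2x+u_1+u_2}. \tag{4.1}$$
Let $\Omega$ be the event on which (3.12) holds for both $\vartheta$ and $\vartheta/2$. By (3.10), on $\Omega$,
$$\ln\frac{d\mathbf P_2}{d\mathbf P_1}=2x\tilde Y+b+o(1),\qquad b=\frac{\vartheta\mu}2-\Psi(\vartheta)=\frac{\beta\vartheta^3}{12}+o(1)\to\frac23\gamma_*z^3. \tag{4.2}$$
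Likewise $\ln(d\mathbf P^{\vartheta/2}/d\mathbf P_1)=x\tilde Y+x^2/2+O(1)$ on $\Omega$. Consequently
$$\mathbf E_1(e^{x\tilde Y};\Omega)+\mathbf E_2(e^{-x\tilde Y};\Omega)\le C\Phi'(x). \tag{4.3}$$

Define $f(u)=e^{xu-u^2/2}/\Phi'(x)$. Uniformly for $|u|\le\ell$,
$$f(u)\bar\Phi(x+u)=O(1/x),\qquad f'(u)\bar\Phi(x+u)=(1+o(1))e^{-u^2}.$$
Integration by parts gives, for every interval $I\subset[-\ell,\ell]$,
$$\mathbf E_i(f(u_i);u_i\in I)=\int_Ie^{-u^2}r_i(x+u)\,du+o(1). \tag{4.4}$$

Let $A=\Omega\cap\{|u_1|\le\ell,|u_2|\le\ell\}$. On $A$, (4.1) gives
$$2x\tilde Y=x(u_1-u_2)-\tfrac12(u_1^2-u_2^2)+O(\ell^3/x)=\ln f(u_1)-\ln f(u_2)+o(1).$$
By (4.2), $\mathbf E_2(f(u_2);A)=e^{b+o(1)}\mathbf E_1(f(u_1);A)$. It remains to prove that $\mathbf E_i(f(u_i);A)=J_i+o(1)$.

Relations (4.1)–(4.4) are preserved when the indices are exchanged and $(\tilde Y,b)$ changes sign, so we take $i=1$. The event $\Omega^c$ contributes $o(1)$ to (4.4), because $f\le e^{C\eta^{-1/3}}$. So does $\{\ell/2<|u_1|\le\ell\}$, by (4.4). Two events inside $\Omega\cap\{|u_1|\le\ell/2\}$ remain.

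**a) Control of $\{u_2<-\ell\}$.** Here $u_1+u_2<-\ell/2$, so (4.1) gives $\tilde Y\ge(u_1-u_2)/2\ge u_1+\ell/4$. Thus $f(u_1)\le e^{-x\ell/4}e^{x\tilde Y}/\Phi'(x)$. By (4.3), the contribution is at most $Ce^{-x\ell/4}$.

**b) Control of $\{u_2>\ell\}$.** Here $u_1+u_2>0$, so $-2x\tilde Y\le x(u_2-u_1)$. Also $-\tilde Y<x$, because $U_1>0$. By (4.2),
$$f(u_1)\frac{d\mathbf P_1}{d\mathbf P_2}\le\frac C{\Phi'(x)}\exp\{x\min(u_2,2x+\ell)\}.$$
By hypothesis, $\mathbf P_2(u_2>u)\le C\Phi'(x)e^{-xu-u^2/2}$ for $0\le u\le2x$. Integration by parts bounds the contribution by
$$C\Big(e^{-\ell^2/2}+x\int_\ell^{2x}e^{-u^2/2}du+e^{x\ell-2x^2}\Big)=o(1).\qquad\square$$

We now prove the theorem. Let $N$ be the set of $t$ for which (2.2) holds for some $\varepsilon$ and $I^\pm$ with $\frac23\gamma(g_t)\notin I^--I^+$. For $t\in N$, decrease $\varepsilon$ and slightly enlarge $I^\pm$ so that $\varepsilon$ and the endpoints are rational and, for some rational $\delta>0$,
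$$\operatorname{dist}\big(\tfrac23\gamma(g_t),I^--I^+\big)\ge3\delta. \tag{4.5}$$
Put $z=\varepsilon/4$. Choose an integer $j\ge|t|$ such that both suprema in (2.2) are at most $\delta z^3$ for all $\eta\le1/j$.

There are countably many choices of $(\varepsilon,I^\pm,\delta,j)$. If $N$ were uncountable, one choice would be shared by infinitely many points. Among them there would be pairs $t_n<t'_n$ converging to a common limit $t_*$. Define $\eta=\eta_n\to0$ by
$$(t'_n-t_n)\sqrt{V(g_{t_n})}=2z\eta^{1/3}.$$
Take $g_{t_n}$ as the base drift and $\vartheta=(t_n'-t_n)\sqrt{TV(g_{t_n})}\sim2z\eta^{-1/6}$. By (3.11),
$$\ln r_1=\mathcal E^+_\eta(\cdot\,;g_{t_n}),\qquad\ln r_2=\mathcal E^-_\eta(\cdot\,;g_{t_n'}).$$
Since $3x\le\varepsilon\eta^{-1/6}$ for large $n$, Lemma 4.1 applies.

We have $(x+u)^3\eta^{1/2}\to z^3$ uniformly for $|u|\le\ell$. Hence $\ln(J_1/\sqrt\pi)$ lies within $\delta z^3+o(1)$ of $z^3I^+$, and $\ln(J_2/\sqrt\pi)$ lies within the same distance of $z^3I^-$. Lemma 4.1 gives
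$$\operatorname{dist}\big(\tfrac23\gamma(g_{t_*}),I^--I^+\big)\le2\delta.$$
This contradicts (4.5) and the continuity of $t\mapsto\gamma(g_t)$. $\square$

## 5. Proof of Theorem 2.2

Here we compare the upper tails at three drifts. Consider again a sequence $\eta\to0$ and base drifts in a fixed arc. Let $0<z_1<z<z_2$, $x=z\eta^{-1/6}$, $\vartheta_0=0$ and $\vartheta_i\eta^{1/6}\to z-z_i$ for $i=1,2$. For $i=0,1,2$ put
$$\mathbf P_i=\mathbf P^{\vartheta_i},\qquad\mu_i=\Psi'(\vartheta_i),\qquad x_i=x-\mu_i,\qquad U_i=\frac{Y-\mu_i}s,$$
$$r_i(w)=\frac{\mathbf P_i(U_i>w)}{\bar\Phi(w)},\qquad H_i=\int_0^1r_i(x_i+u)\,du .$$
Define $p_1,p_2>0$ by $p_1+p_2=1$ and $p_1x_1^2+p_2x_2^2=x^2$. Sums over $i$ below run over $i=1,2$.

**Lemma 5.1.** *If each $r_i$ is uniformly bounded on $[x_i-1,x_i+2]$, then*
$$H_0\le\exp\Big\{\frac\beta3\Big(\sum p_ix_i^3-x^3\Big)\Big\}H_1^{p_1}H_2^{p_2}+o(1).$$

*Proof.* Integration by parts gives, for intervals $I\subset(-1,2]$,
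$$\sqrt{2\pi}\,\mathbf E_i(e^{U_i^2/2};U_i-x_i\in I)=\int_Ir_i(x_i+u)\,du+o(1). \tag{5.1}$$
Let $\Omega$ be the event on which (3.12) holds for $\vartheta_1$, $\vartheta_2$ and $x$. By (3.10), on $\Omega\cap\{|Y|\le2x\}$,
$$\ln\frac{d\mathbf P_i}{d\mathbf P_0}=\mu_iY-\frac{\mu_i^2}2+\beta\Big(\frac{\mu_i^3}3-\frac{\mu_i^2Y}2\Big)+o(1). \tag{5.2}$$
Put $u=U_0-x$ and $A=\Omega\cap\{0\le u\le1\}$. Then $H_0=\sqrt{2\pi}\,\mathbf E_0(e^{U_0^2/2};A)+o(1)$. On $A$ we have
$$s>0,\qquad Y=sU_0,\qquad U_i-x_i=u+\mu_i(1-1/s).$$
We split $A$ into three parts.

**a) The part $\{s>1+x^{-3/2}\}$.** Here $Y\ge U_0+x^{-1/2}$, so $U_0^2/2\le xY-\Psi(x)-\sqrt x+C$. By (3.12) with $\vartheta=x$, the contribution is at most $Ce^{-\sqrt x}$.

**b) The part $\{s<1-x^{-3/2}\}$.** Here $0<Y\le U_0$. Since $\mu_2\le-cx$, we also have $\min(U_2,x_2+2)\ge x_2+u+cx^{-1/2}$. By (5.2),
$$\frac{U_0^2}2+\ln\frac{d\mathbf P_0}{d\mathbf P_2}\le\frac{(x_2+u)^2}2+C\le\frac{\min(U_2,x_2+2)^2}2-c\sqrt x+C .$$
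By (5.1) and the bound on $r_2(x_2+2)$, the contribution is at most $Ce^{-c\sqrt x}$.

**c) The part $\{|s-1|\le x^{-3/2}\}$.** Here $Y=x+O(1)$ and $U_i-x_i=u+O(x^{-1/2})$. The definition of $p_i$ gives $\sum p_i\mu_i^2=2x\sum p_i\mu_i$. Moreover,
$$\frac{\mu_i^3}3-\frac{\mu_i^2x}2=-\frac{x_i^3-x^3}3+\frac{x(x_i^2-x^2)}2 .$$
Therefore (5.2) yields
$$\sum p_i\Big(\frac{U_i^2}2+\ln\frac{d\mathbf P_i}{d\mathbf P_0}\Big)-\frac{U_0^2}2=(s^{-2}-1)(x-Y)\sum p_i\mu_i-\frac\beta3\Big(\sum p_ix_i^3-x^3\Big)+o(1).$$
The first term on the right is $O(x^{-1/2})$. Hölder's inequality with exponents $1/p_1$ and $1/p_2$, followed by (5.1), completes the proof. $\square$

We now prove the theorem. Replacing $h$ by $-h$ exchanges the tails and changes the signs of $t$ and $\gamma$, so it is enough to treat the upper tail. For an integer $j\ge1$, let $N_j$ be the set of $t\in[-j,j]$ for which (2.3) holds with $\varepsilon=1/j$ and a coefficient $c^+(t)\le-\gamma(g_t)/3-1/j$. We must show that $\dim_HN_j=0$.

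Fix $K\ge4$ and $z=1/(4j)$. Consider the compact set of pairs $(z_1,z_2)$ with
$$z_2-z_1=z,\qquad z-z_1\ge z/K,\qquad z_2-z\ge z/K.$$
For the probability weights determined by $\sum p_iz_i^2=z^2$, strict convexity of $y\mapsto y^{3/2}$ gives $\Gamma:=\sum p_iz_i^3-z^3\ge\Gamma_0>0$ on this set. Choose $\delta>0$ such that $(\delta-1/j)\Gamma_0+4\delta<0$.

Split $N_j$ into countably many pieces, on each of which there are a rational $c_1$ and a number $\eta_0>0$ with
$$|c^+(t)-c_1|\le\delta,\qquad|\mathcal E_\eta^+(w;g_t)-c_1w^3\eta^{1/2}|\le2\delta$$
for all $\eta\le\eta_0$ and $0\le w\le\eta^{-1/6}/j$.

Suppose a piece contains triples $t_2<t_0<t_1$ of arbitrarily small diameter whose two gaps are both at least $(t_1-t_2)/K$. Take $g_{t_0}$ as the base drift, define $\eta$ by $(t_1-t_2)\sqrt{V(g_{t_0})}=z\eta^{1/3}$, and put $\vartheta_i=(t_i-t_0)\sqrt{TV(g_{t_0})}$. Along a subsequence, $\gamma(g_{t_0})\to\gamma_*$ and $\vartheta_i\eta^{1/6}\to z-z_i$, with $(z_1,z_2)$ as above. Lemma 5.1 gives
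$$0\le(c_1+\gamma_*/3)\Gamma+4\delta\le(\delta-1/j)\Gamma_0+4\delta<0,$$
which is impossible.

Thus, in any subset of a piece with sufficiently small diameter $D$, each point lies within $D/K$ of the infimum or of the supremum. Such a subset is a union of two sets of diameter at most $D/K$. By iteration, each piece has Hausdorff dimension at most $\ln2/\ln K$, and so has $N_j$. Let $K\to\infty$. $\square$

## 6. Proof of Theorem 2.3

We apply Cramér's change of measure, with $\mathbf P^x$ as the conjugate law. Fix $g$ and write $\kappa=\kappa(g)$. In the next lemma the normalizer may depend on $g$, but it is kept fixed as $\vartheta$ varies. Recall that $t=\vartheta/\sqrt{TV}$.

**Lemma 6.1.** *Suppose that, for some $\omega\in\mathbf R$ and uniformly for $|\vartheta|\le\eta^{-1/5}$,*
$$\mathbf P^\vartheta(|\mathcal U_\eta-V-\omega t|>y)\le C\exp\{-cy\eta^{-9/20}\},\qquad\eta^{9/20}\le y\le1. \tag{6.1}$$
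*Then, uniformly for $0\le x\le\eta^{-1/5}$,*
$$\mathcal E_\eta^\pm(x;g)=\pm\Big(\frac\kappa6-\frac\omega2\Big)V^{-3/2}x^3\eta^{1/2}+o(1).$$

*Proof.* By the symmetry $h\mapsto-h$, it suffices to treat the upper tail. Take $\vartheta=x$ and $Z=Y-\Psi'(x)$. We first show that
$$\sup_w|\mathbf P^x(Z\le w)-\Phi(w)|\le C\eta^{0.22}. \tag{6.2}$$
Apply (3.7) with drift $g_t$, and realize the $\xi_k$ as Brownian increments. The Dambis–Dubins–Schwarz theorem gives
$$\sqrt V\,Z=\mathsf B(\Pi_\eta(v_t))+T^{-1/2}R(G_{g_t}h),\qquad v_t=|\sigma^\top\nabla G_{g_t}h|^2,$$
for a Brownian motion $\mathsf B$. Outside an event of probability $O(\eta)$, the following three bounds hold:

- the last term is $O(\eta^{1/4})$, by Lemma 3.4;
- $|\Pi_\eta(v_t)-V(g_t)|\le\eta^{0.46}$, by (3.8);
- $|\mathsf B(V(g_t)+r)-\mathsf B(V(g_t))|\le\eta^{0.22}$ for all $|r|\le\eta^{0.46}$.

Since $V(g_t)=V+O(\eta^{0.3})$, (6.2) follows.

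Let $\Omega$ be the event on which (3.12) holds for $\vartheta=x$. By (3.10),
$$\mathbf P^0(Y>xs,\Omega)=e^{-x^2/2-\beta x^3/3+o(1)}\,\mathbf E^x(e^{-xZ};Y>xs,\Omega). \tag{6.3}$$
Put $D=\min(|\mathcal U_\eta-V-\omega t|,1)$ and
$$w_0=\frac{\omega tx}{2V}-\frac{\beta x^2}2=\frac{(\omega-\kappa)x^2}{2V^{3/2}\sqrt T}=O(\eta^{0.1}).$$
The event $\{Y>xs\}$ equals $\{Z>xs-\Psi'(x)\}$. By (3.10) and (3.11), this threshold is $w_0+O(\eta^{0.22})$ when $D\le\eta^{0.42}$. Since $s\ge0$, it is always at least $w_0-CxD-C\eta^{0.4}$. Hence (6.1) and $x^2\le\eta^{-2/5}$ give
$$\mathbf E^x(e^{-x(Z-w_0)};Y>xs,\ D>\eta^{0.42})\le C\,\mathbf E^x(e^{Cx^2D};D>\eta^{0.42})=O(\eta).$$
For deterministic $w=w_0+O(\eta^{0.22})$, (6.2) gives
$$\mathbf E^x(e^{-x(Z-w)};Z>w)=\int_0^\infty e^{-xy}\Phi'(w+y)\,dy+O(\eta^{0.22})=(1+o(1))e^{x^2/2}\bar\Phi(x),$$
because $e^{x^2/2}\bar\Phi(x)\ge c\eta^{1/5}$. The integrand on the left is at most $1$, so removing $\Omega^c\cup\{D>\eta^{0.42}\}$ changes the expectation by $O(\eta)$. Also $x(w-w_0)\to0$.

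The expectation in (6.3) is therefore $(1+o(1))e^{-xw_0+x^2/2}\bar\Phi(x)$. Since $\Omega^c$ is negligible, $\mathcal E_\eta^+(x;g)=-\beta x^3/3-xw_0+o(1)$, as claimed. $\square$

*Proof of (i).* We have $V(g_t)=V+\kappa t+O(\eta^{3/5})$. By Lemma 6.1 with $\omega=\kappa$, it suffices to bound $\mathbf P_g(|\widehat V_\eta-V(g)|>y)$ by the right side of (6.1), uniformly over an arc. Taking the positive part only reduces the error, so we omit it.

Extend the chain to a two-sided stationary sequence, and put
$$b_\eta=\ln^2\eta,\qquad\bar h_k=h(\theta_k)-\nu(h),\qquad A_j=\eta\,\bar h_j\sum_{|k-j|\le n_\eta}\bar h_k.$$
Then $|A_j|\le Cb_\eta$ and
$$\widehat V_\eta=\frac1m\sum_{j<m}A_j+O\big(b_\eta|\Pi_\eta(h)-\nu(h)|+\eta b_\eta^2\big).$$
The error term satisfies the required bound by (3.8). By Lemma 3.3(iii), $\mathbf E_gA_0=T\operatorname{Var}_g\Pi_\eta(h)+O(\eta)$. By (3.7), Lemma 3.4 and (3.8),
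$$T\operatorname{Var}_g\Pi_\eta(h)=\nu(v)+O(\eta^{1/2})=V(g)+O(\eta^{1/2}).$$

For the fluctuations we use [18, Theorem 1]. It states that a sum of $n\ge4$ centered variables bounded by $M$, with strong mixing coefficients $\alpha(i)\le e^{-2i}$, exceeds $w$ in absolute value with probability at most
$$2\exp\Big\{-\frac{cw^2}{nM^2+Mw\ln n\,\ln\ln n}\Big\}.$$
Split the indices $j$ into residue classes modulo $3n_\eta$. Each class has of order $(\eta b_\eta)^{-1}$ terms, and along it the $A_j$ have mixing coefficients at most $Ce^{-cb_\eta i}\le e^{-2i}$. A union bound gives
$$\mathbf P_g\Big(\Big|\frac1m\sum_{j<m}A_j-\mathbf E_gA_0\Big|>\frac y3\Big)\le6n_\eta\exp\Big\{-\frac{cy^2}{\eta b_\eta^3}\Big\}.$$
For $\eta^{9/20}\le y\le1$, this is bounded by the right side of (6.1). $\square$

*Proof of (ii).* Let $\zeta$ be an independent, spectrally positive $3/2$-stable variable with $\mathbf Ee^{-q\zeta}=\exp\{\lambda(2q)^{3/2}\}$ for $q\ge0$. Let $\zeta_\eta$ be its projection onto $[-|\ln\eta|,|\ln\eta|]$, and take
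$$\mathcal U_\eta=\widehat V_\eta\,(1+\eta^{1/3}\zeta_\eta)^+.$$
Write $x=z\eta^{-1/6}$ with $0\le z\le M$. Conditionally on $\zeta$, apply (i) at the level $x'=x(1+\eta^{1/3}\zeta_\eta)^{1/2}$. Uniformly in $z$ and $\zeta$,
$$x'^3\eta^{1/2}=z^3+o(1),\qquad\bar\Phi(x')=(1+o(1))e^{-z^2\zeta_\eta/2}\bar\Phi(x).$$
By dominated convergence with the bound $1+e^{-M^2\zeta/2}$, we have $\mathbf Ee^{-z^2\zeta_\eta/2}\to e^{\lambda z^3}$ uniformly for $0\le z\le M$. $\square$

*Proof of (iii).* We first treat $\mathcal Y_\eta=\Pi_\eta(v)$, with $v$ attached to the base drift. Since $\psi_t=-t\varphi+O(t^2)$ in $\mathcal X$, two applications of (3.4) give
$$\pi_{g_t}(v)=V+t\,\pi_{g_t}(\langle a\nabla\varphi,\nabla\chi\rangle)+O(t^2)=V+\frac{\kappa t}3+O(t^2).$$
By (3.8), condition (6.1) holds with $\omega=\kappa/3$. It holds for $\mathcal V_\eta$ too: under $\mathbf P^\vartheta$, the difference $\mathcal V_\eta-\mathcal Y_\eta$ is $O(\eta t^2)$ plus an average of $m$ uniformly subexponential martingale differences, to which Bernstein's inequality applies.

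For these two normalizers, Lemma 6.1 gives $\mathcal E_\eta^\pm(x;g)\to0$ uniformly for $0\le x\le\eta^{-1/5}$. This lies within the range stated in [11]; we have derived it to keep the argument self-contained.

We now use Hodges' construction. Enumerate $N$ as $t_1,t_2,\dots$. Let $j$ be the least index with $|\Pi_\eta(h)-\Lambda'(t_j)|\le\eta^{1/4}$, and let $\mathcal U_\eta$ be the normalizer $\mathcal Y_\eta$ computed with the Stein solution for $g_{t_j}$. If there is no such index, put $\mathcal U_\eta=\widehat V_\eta$. This is a fixed function of the trajectory, so it is observable.

Fix $j$. The numbers $\Lambda'(t_i)$ are distinct, so by (3.8) the index $j$ is selected under $\mathbf P_{g_{t_j}}$ with probability at least $1-Ce^{-c\eta^{-1/2}}$ for small $\eta$. The exceptional probability is $o(\bar\Phi(\eta^{-1/5}))$, and (iii) follows. $\square$

## References

[1] Arnaudon, M., Thalmaier, A., Wang, F.-Y., 2006. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* **130**: 223–233.

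[2] Chen, P., Jiang, H., Lu, J., Wang, J., 2026. Normalized and self-normalized Cramér-type moderate deviations for stochastic gradient descent. arXiv:2612.07081.

[3] Chen, P., Jiang, H., Wang, J., 2025. Central limit theorem and Cramér-type moderate deviations for Milstein scheme. arXiv:2510.03053.

[4] Chen, X., Shao, Q.-M., Wu, W.B., Xu, L., 2016. Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.* **44**: 1593–1617.

[5] Chetrite, R., Touchette, H., 2015. Nonequilibrium Markov processes conditioned on large deviations. *Ann. Henri Poincaré* **16**: 2005–2057.

[6] Conforti, G., 2023. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. *Ann. Appl. Probab.* **33**: 4608–4644.

[7] Dai, H., Fan, X., Lu, J., 2024. Self-normalized Cramér-type moderate deviation of stochastic gradient Langevin dynamics. arXiv:2410.22047.

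[8] Douc, R., Moulines, E., Priouret, P., Soulier, P., 2018. *Markov Chains.* Springer.

[9] Eberle, A., 2016. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* **166**: 851–886.

[10] Elworthy, K.D., Li, X.-M., 1994. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* **125**: 252–286.

[11] Fan, X., Hu, H., Xu, L., 2022. Cramér-type moderate deviations for Euler-Maruyama scheme for SDE. arXiv:2209.06475.

[12] Gao, L., Shao, Q.-M., Shi, J., 2022. Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* **50**: 673–697.

[13] Hall, P., 1992. On the removal of skewness by transformation. *J. Roy. Statist. Soc. Ser. B* **54**: 221–228.

[14] Jing, B.-Y., Shao, Q.-M., Wang, Q., 2003. Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31**: 2167–2215.

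[15] Jirak, M., 2026. Optimal self-normalized Cramér-type moderate deviation principles, improved optimal transport and weak dependence. arXiv:2612.11846.

[16] Le Cam, L., 1953. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**: 277–330.

[17] Lu, J., Tan, Y., Xu, L., 2022. Central limit theorem and self-normalized Cramér-type moderate deviation for Euler-Maruyama scheme. *Bernoulli* **28**: 937–964.

[18] Merlevède, F., Peligrad, M., Rio, E., 2009. Bernstein inequality and moderate deviations under strong mixing conditions. In: *High Dimensional Probability V*, IMS Collections **5**: 273–292.

[19] Priola, E., Wang, F.-Y., 2006. Gradient estimates for diffusion semigroups with singular coefficients. *J. Funct. Anal.* **236**: 244–264.

[20] Wang, Q., 2005. Limit theorems for self-normalized large deviation. *Electron. J. Probab.* **10**: 1260–1285.

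[21] *Uniform and nonuniform Berry-Esseen bounds for Studentized sums and U-statistics under weak dependence*, 2026. arXiv:2612.09246.
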